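\documentclass[12pt]{article}
\usepackage[margin=1in, letterpaper]{geometry}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\title{On the Sharp Density of Catastrophes in Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\maketitle

\begin{abstract}
A model with $W$ real parameters can fit $N\gg W$ labels. We determine how far a typical target can be from one on which the fit breaks down. Call a target a catastrophe if training is discontinuous there, or does essentially no better than predicting zero. For every architecture and every training rule, all but a fraction $\exp(C(W+1)-c\delta N)$ of the targets in $[-1,1]^N$ become catastrophes when each label is suitably moved by at most $\delta$. No bound on weights, precision or modulus of continuity is assumed. The proof has three levels.
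\begin{enumerate}
\item \textbf{Combinatorial:} a dense subcomplex of a product of graphs of large average degree has a high-dimensional section that carries a cycle.
\item \textbf{Topological:} a successful continuous learner with few parameters excludes such cycles, provided the graphs are suitably placed in the cube.
\item \textbf{Probabilistic:} sparse random graphs can be so placed.
\end{enumerate}
The resulting safety radius $W/N$ is optimal, and ReLU networks attain it for $W\gtrsim\sqrt N$. For gradient flow on any smooth model, a typical target is within $O(W/N)$ of one on which essentially nothing is ever learned. For approximation of $s$-H\"older functions of $d$ variables to accuracy $\eps$ with $W\ll\eps^{-d/s}$ parameters, the optimal typical safety radius is of order $W\eps^{1+d/s}$. The theorem of DeVore, Howard and Micchelli gives one catastrophe in this regime. We find their density.
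\end{abstract}

\section{Introduction}

Yao \cite{yao} proposes that expressive power forces dense catastrophic failures in every universal approximator, leaving a safe set of exponentially small measure. The arguments given there are informal, and the proposed bound cannot hold for every large network, since a large network may compute a constant. The underlying question remains. Is there a law, independent of architecture, that converts approximation power into a density of catastrophes?

We prove such a law. In catastrophe theory, a catastrophe is a value of the control variables at which the state of a system changes abruptly. For an approximator we take the control to be the target and the state to be the trained model. The law says that \emph{if $W$ parameters are used to fit $N\gg W$ labels, then a typical target is within $O(W/N)$ of a catastrophe, in the maximum norm}. The order $W/N$ cannot be improved.

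The usual methods do not reach this statement. A small ball around a target contains no topological obstruction, because a learner can be constant and accurate on it. A given low-dimensional coordinate slice contains none either, because the learner can sacrifice those few labels. Counting hypotheses fails because a continuous map can take exponentially many different values near every target. We use an obstruction that is spread over the whole cube, and build it from three pillars.
\begin{enumerate}
\item \textbf{Pillar 1: Counting Cycles.} We bound the number of top cells of a subcomplex of a product of graphs by the total top homology of its sections. The proof is linear algebra, so it is insensitive to how irregular the learner is.
\item \textbf{Pillar 2: Excluding Cycles.} We divide the labels into $O(W)$ blocks, with one graph for each block. After rounding, a learner with $W$ parameters is locally constant in all but $W$ blocks. A cup product argument then makes the top homology of every large section vanish.
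\item \textbf{Pillar 3: Placing the Graphs.} We construct graphs of large average degree whose edges are typical small moves in the cube. The part of each graph on which any one prediction is accurate is a forest, which is the property that Pillar 2 needs.
\end{enumerate}

\section{Related Work}

DeVore, Howard and Micchelli \cite{dhm} used the Borsuk--Ulam theorem to show that continuous parameter selection needs $W\gtrsim\eps^{-d/s}$ on smoothness classes. Deep ReLU networks beat this rate \cite{yar18}, as do networks with special activations \cite{mp}, so their parameter selection is discontinuous somewhere. See also \cite{kkv} and the survey \cite{dhp}. Cohen et al.\ \cite{cdpw} study Lipschitz parameter selection. These are worst-case results, and they leave open whether typical targets are affected.

The closest work is by Yarotsky \cite{yar24}. He constructs two-parameter models on which gradient flow learns most targets exactly. He also shows that, for $W<N$, the targets not learned \emph{exactly} are dense. His argument produces an error of order $\delta$ within distance $\delta$. We produce an error of order one within distance $O(W/N)$ of a typical target.

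Gromov's waist theorem \cite{gromov}, applied to dimensionality reduction in \cite{lui}, gives the best earlier estimate of this kind that we know. For Gaussian labels and a continuous map into $\R^W$, one fiber passes within Euclidean distance $O(\sqrt W)$ of most points. This yields failures at root-mean-square distance $O(\sqrt{W/N})$. Our radius is the square of that one and is measured in a stronger norm. Bubeck and Sellke \cite{bs} relate parameter counts to sensitivity in the \emph{input}, assuming polynomially bounded weights. In geometric terms our result is a lower bound on Urysohn width, for which the standard tools are reviewed in \cite{bb}.

Several ingredients are classical: the Lusternik--Schnirelmann cup product argument, shifted grids as in Kolmogorov and Ostrand \cite{ostrand}, Erd\H{o}s's deletion method \cite{erdos}, hypercontractivity \cite{od}, and the coordinatewise Brunn--Minkowski argument in Lemma~\ref{lem:slices}. Lemma~\ref{lem:count} is modeled on Pajor's form of the Sauer--Shelah lemma \cite{pajor}. The use of products of graphs was suggested by the theory of $\ell^2$-Betti numbers of products of trees \cite{gab}. We use no result of \cite{yao}.

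\section{The Catastrophe Density Theorem}

\subsection{A Measure-Theoretic Formulation}

Let $Q=[-1,1]^N$, with uniform probability measure $\mu$. A point $x\in Q$ lists the labels of $N$ fixed inputs. We write $|\cdot|$ for the Euclidean norm, $\dist$ for distance in the maximum norm, and $\clip$ for coordinatewise truncation to $[-1,1]$. A space has covering dimension at most $W$ if every finite open cover has a finite open refinement in which no point lies in more than $W+1$ sets.

\begin{definition}
A \emph{learner with $W$ parameters} consists of a separable metric space $\Theta$ of covering dimension at most $W$, a training rule $\theta:Q\to\Theta$, and a prediction map $\Phi:\Theta\to\R^N$. Both maps are arbitrary. Fix $\gamma\in(0,1]$. A parameter $\vartheta$ \emph{succeeds} on $x$ if
\[
|x-\Phi(\vartheta)|^2<|x|^2-2\gamma N,
\]
and \emph{fails} otherwise. A target $x$ is a \emph{catastrophe} if $\theta$ is discontinuous at $x$ or $\theta(x)$ fails on $x$. The \emph{safety radius} $r(x)$ is the distance from $x$ to the set of catastrophes.
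\end{definition}

The basic example is $\Theta=\R^W$. Success asks only that the mean squared error beat that of the zero predictor by $2\gamma$. Labels of the form $a+\sigma x$, with any fixed signal $a\in\R^N$ and noise level $\sigma$, are covered by replacing $\Phi$ with $(\Phi-a)/\sigma$. Success then means fitting below the noise level.

\begin{theorem}[Catastrophe Density]\label{thm:main}
For every learner with $W$ parameters and every $\delta\in(0,1]$,
\[
\mu\{x:r(x)>\delta\}\le\exp\left(\frac{13(W+1)}{\gamma}-\frac{\gamma^3\delta N}{1024}\right).
\]
In particular, there is $C=C(\gamma)$ such that, for $1\le W\le N/C$, we have $r(x)\le CW/N$ with probability at least $1-2^{-W}$.
\end{theorem}

We first reduce this to a geometric statement. Call a compact set $Y\subset Q$ \emph{$(W,\gamma)$-compressible} if there is a continuous $g:Y\to Q$ such that $g(Y)$ lies in a finite union of affine subspaces of dimension at most $W$, and $\langle x,g(x)\rangle>\gamma N$ for all $x\in Y$.

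\begin{lemma}\label{lem:compress}
Let $Y\subset Q$ be compact, and let $\theta$ be a continuous map from $Y$ to a metric space of covering dimension at most $W$. Suppose each fiber of $\theta$ lies in $\{x:\langle x,y\rangle>\gamma N\}$ for some $y\in Q$. Then $Y$ is $(W,\gamma)$-compressible. The condition on fibers holds if $\theta(x)$ succeeds on $x$ for all $x\in Y$.
\end{lemma}

\begin{proof}
The sets $U_y=\theta(Y)\setminus\theta(\{x\in Y:\langle x,y\rangle\le\gamma N\})$, for $y\in Q$, form an open cover of the compact space $\theta(Y)$. Take a finite open refinement of multiplicity at most $W+1$ and a subordinate partition of unity $(\phi_a)$, with $\phi_a$ supported in $U_{y_a}$. Put $g(x)=\sum_a\phi_a(\theta(x))y_a$. This is a convex combination of at most $W+1$ points $y_a$, each satisfying $\langle x,y_a\rangle>\gamma N$.

For the last claim take $y=\clip\Phi(\theta(x))$, which is constant on fibers. Clipping does not increase the distance to $x$. Hence $|x-y|^2<|x|^2-2\gamma N$, which gives $\langle x,y\rangle>\gamma N$.
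\end{proof}

By this lemma, Theorem~\ref{thm:main} follows from the next theorem with $\Sigma$ the set of catastrophes.

\begin{theorem}[Geometric Form]\label{thm:geo}
Let $\Sigma\subset Q$, and suppose every compact subset of $Q\setminus\Sigma$ is $(W,\gamma)$-compressible. Then for $\delta\in(0,1]$,
\[
\mu\{x:\dist(x,\Sigma)>\delta\}\le\exp\left(\frac{13(W+1)}{\gamma}-\frac{\gamma^3\delta N}{1024}\right).
\]
\end{theorem}

The proof occupies Sections \ref{sec:comb}--\ref{sec:dist}.

\subsection{The Combinatorial Pillar}\label{sec:comb}

Graphs are finite, may have loops and parallel edges, and are regarded as one-dimensional cell complexes. Homology and cohomology have coefficients in $\F_2$. Let $X$ be a subcomplex of a product of graphs $G_1\times\dots\times G_K$. For $J\subset[K]$ write $G_J=\prod_{j\in J}G_j$, where $G_\emptyset$ is a point. Given vertices $v=(v_j)_{j\notin J}$ of the remaining graphs, define the \emph{section}
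\[
X_{J,v}=\{z\in G_J:(z,v)\in X\}.
\]
Since $G_J$ has no cells of dimension above $|J|$, the group $H_{|J|}(X_{J,v})$ is the space of cellular $|J|$-cycles supported in $X_{J,v}$.

\begin{lemma}[Cycle Counting]\label{lem:count}
The number $f_K(X)$ of $K$-cells of $X$ satisfies
\[
f_K(X)\le\sum_{J\subset[K]}\ \sum_v\ \dim H_{|J|}(X_{J,v}).
\]
\end{lemma}

\begin{proof}
Let $0\le i\le K$ and $J\subset[i]$. Let $c=(c_j)_{j\notin J}$, where $c_j$ is a vertex of $G_j$ for $j\le i$ and an edge of $G_j$ for $j>i$. Denote by $Z(J,c)$ the space of $|J|$-cycles of $G_J$ supported on cells $\sigma$ with $\sigma\times c\subset X$. Let $T_i$ be the sum of $\dim Z(J,c)$ over all such pairs $(J,c)$. Then $T_0=f_K(X)$, and $T_K$ is the right side of the claim. It suffices to show $T_i\le T_{i+1}$.

Fix $J\subset[i]$, and fix the tuple $c'$ of all entries of $c$ except the one with index $i+1$. Let $e$ and $w$ range over the edges and vertices of $G_{i+1}$. Consider the linear map
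\[
D:\bigoplus_e Z(J,(c',e))\longrightarrow\bigoplus_w Z(J,(c',w)),\qquad
\sum_e z_e\otimes e\longmapsto\sum_e z_e\otimes\partial e .
\]
It is well defined because $X$ is a subcomplex. Any chain $\sum_e z_e\otimes e$ has boundary $\sum_e\partial z_e\otimes e+\sum_e z_e\otimes\partial e$, and these two sums involve different cells. Therefore $\ker D=Z(J\cup\{i+1\},c')$. Rank--nullity gives
\[
\sum_e\dim Z(J,(c',e))\le\dim Z(J\cup\{i+1\},c')+\sum_w\dim Z(J,(c',w)).
\]
Summing over $J$ and $c'$ gives $T_i\le T_{i+1}$.
\end{proof}

\subsection{The Topological Pillar}

\begin{lemma}[Cycle Exclusion]\label{lem:cup}
Let $J\ne\emptyset$, and let $X'$ be a subcomplex of $G_J$ with an open cover $(V_j)_{j\in J}$. Suppose that, for each $j$, every loop in $V_j$ projects to a null-homotopic loop in $G_j$. Then $H_{|J|}(X')=0$.
\end{lemma}

\begin{proof}
Take any classes $\alpha_j\in H^1(G_j)$ and pull them back to $X'$. By hypothesis the pullback of $\alpha_j$ vanishes on $V_j$, so it comes from $H^1(X',V_j)$. The cup product of the pullbacks therefore comes from $H^{|J|}(X',\bigcup_jV_j)=0$; see \cite[Section 3.2]{hatcher}. By the K\"unneth formula, products of classes $\alpha_j$ span $H^{|J|}(G_J)$. So the restriction $H^{|J|}(G_J)\to H^{|J|}(X')$ is zero, and so is the dual map $H_{|J|}(X')\to H_{|J|}(G_J)$. That map is an inclusion of cycle spaces, which proves the claim.
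\end{proof}

\subsection{The Probabilistic Pillar}

Fix $\rho\in(0,\frac12]$. A \emph{noisy pair} $(u,u')$ in $\{\pm1\}^b$ is obtained by choosing $u$ uniformly and flipping each coordinate independently with probability $\rho$. For $\beta>0$ and $y\in[-1,1]^b$, define the \emph{cap}
\[
B_y=\{u\in\{\pm1\}^b:\langle u,y\rangle\ge\beta b\}.
\]

\begin{lemma}[Graphs Whose Caps Are Forests]\label{lem:graph}
Let $\mathcal Y\subset[-1,1]^b$ be finite, let $\exp(-\beta^2\rho b/2)\le\lambda\le1$, and let $n\ge4$. Form a random graph on the $\nu=2^bn$ vertices $\{\pm1\}^b\times[n]$, with $m=\lceil\nu/(4\lambda)\rceil$ independent edges. Each edge joins $(u,a)$ to $(u',a')$, where $(u,u')$ is a noisy pair and $a,a'$ are independent and uniform in $[n]$.

One can delete edges, at most $3\cdot2^b|\mathcal Y|$ in expectation, so that the subgraph induced on $B_y\times[n]$ is a forest for every $y\in\mathcal Y$.
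\end{lemma}

\begin{proof}
Let $P$ be the transition matrix of the noise. It is symmetric and positive semidefinite. The Bonami--Beckner inequality \cite[Chapter 9]{od} states that $\langle f,Pf\rangle\le\|f\|_{2-2\rho}^2$, with respect to the uniform probability measure. By Hoeffding's inequality, a cap $B=B_y$ has measure $p\le\exp(-\beta^2b/2)$. For $f$ supported on $B$, H\"older's inequality then gives
\[
\langle f,Pf\rangle\le p^{\rho/(1-\rho)}\|f\|_2^2\le\lambda\|f\|_2^2 .
\]
So the principal submatrix $P_B$ has all its eigenvalues in $[0,\lambda]$.

A given edge joins $(u,a)$ and $(u',a')$, in some order, with probability at most $2P(u,u')/(2^bn^2)$. A cycle of length $\ell\ge1$ uses $\ell$ distinct, hence independent, edges. Summing over the choices of edges and vertices, the expected number of such cycles in $B\times[n]$ is at most
\[
m^\ell n^\ell\left(\frac{2}{2^bn^2}\right)^{\ell}\tr(P_B^\ell)\le2^b\left(\frac{2m\lambda}{\nu}\right)^{\ell}\le2^b\left(\frac34\right)^\ell .
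\]
The last step uses $\nu\ge8$. Sum over $\ell$ and $y$, and delete one edge from each of these cycles.
\end{proof}

The bound on deletions does not depend on $n$. The expected \emph{fraction} of deleted edges therefore tends to zero as $n\to\infty$.

\subsection{Compressible Sets Contain Few Faces}

A \emph{$\rho$-random face} of $Q$ is chosen by treating the coordinates independently. Each is left free with probability $\rho$, and is otherwise fixed to a uniform sign.

\begin{theorem}[Face Bound]\label{thm:faces}
If $Y$ is $(W,\gamma)$-compressible, $\rho\in(0,\frac12]$, and $F$ is a $\rho$-random face, then
\[
\Pr(F\subset Y)\le\exp\left(\frac{13(W+1)}{\gamma}-\frac{\gamma^3\rho N}{512}\right).
\]
\end{theorem}

\begin{proof}
Let $g$ witness compressibility. Put
\[
\beta=\frac\gamma4,\qquad K=\left\lfloor\frac{8W}\gamma\right\rfloor+1,\qquad\lambda=\exp\left(-\frac{\gamma^2\rho N}{64K}\right).
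\]
We will prove
\begin{equation}\label{eq:goal}
\Pr(F\subset Y)\le5^K\lambda^{\gamma K/8}=5^K\exp(-\gamma^3\rho N/512).
\end{equation}
This suffices, since $K\le8(W+1)/\gamma$ and $8\ln5<13$. If $K>N$, the right side of \eqref{eq:goal} exceeds one. So assume $K\le N$, and partition $[N]$ into blocks $I_1,\dots,I_K$ whose sizes $b_j$ lie between $N/(2K)$ and $2N/K$.

\medskip\noindent\textbf{Step 1: A generic grid.} Choose $\omega\in\R^N$ such that each $y\in g(Y)$ has at most $W$ coordinates with $y_i\in\omega_i+\beta\Z$. Almost every $\omega$ has this property. Indeed, for each set $S$ of $W+1$ coordinates, the projection of $g(Y)$ to $\R^S$ is a null set, and so is the union of its translates by $\beta\Z^S$.

Say that $y_i$ is \emph{off the grid} if $y_i\notin\omega_i+\beta\Z$. Pick one point in each component of $[-1,1]\setminus(\omega_i+\beta\Z)$, and round each off-grid value to the point in its component. Rounding is locally constant and moves a value by at most $\beta$. Let $\mathcal Y_j\subset[-1,1]^{I_j}$ be the finite set of possible rounded vectors in block $j$.

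\medskip\noindent\textbf{Step 2: The complex.} Apply Lemma~\ref{lem:graph} independently in each block, with $\mathcal Y_j$, the above $\lambda$, and a large $n$. This is allowed because $b_j\ge N/(2K)$. Let $G_j$ be the graph after deletion. It has $\nu_j$ vertices and at most $m_j$ edges, where $\nu_j\le4\lambda m_j$. Define $\pi_j:G_j\to[-1,1]^{I_j}$ by sending the vertex $(u,a)$ to $u$ and extending affinely along edges. Together these give a continuous map $\pi:\prod_jG_j\to Q$. Let $X$ be the subcomplex formed by the closed cells that $\pi$ maps into $Y$.

Before deletion there are $\prod_jm_j$ top cells. For each of them, the smallest face of $Q$ containing its image is a $\rho$-random face, whose free coordinates are the flipped ones. Hence
\begin{equation}\label{eq:lower}
\frac{\mathbb E f_K(X)}{\prod_jm_j}\ge\Pr(F\subset Y)-o(1)\qquad(n\to\infty).
\end{equation}

\medskip\noindent\textbf{Step 3: An open cover of high multiplicity.} For $z\in X$ write $x=\pi(z)$ and $y=g(x)$. Let $V_j$ be the set of $z\in X$ such that
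\[
\sum_{i\in I_j}x_iy_i>2\beta b_j\qquad\text{and}\qquad y_i\text{ is off the grid for all }i\in I_j .
\]
This set is open in $X$. At any $z$, the total $\langle x,y\rangle$ exceeds $\gamma N$. The blocks violating the first condition contribute at most $\gamma N/2$ in all, and any one block contributes at most $2N/K$. So more than $\gamma K/4$ blocks satisfy the first condition. By Step 1, at most $W<\gamma K/8$ blocks violate the second. Thus each $z$ lies in more than $\gamma K/8$ of the sets $V_j$. In particular, $(V_j)_{j\in J}$ covers $X$ whenever $K-|J|\le\gamma K/8$.

\medskip\noindent\textbf{Step 4: Loops in $V_j$.} Along a loop in $V_j$, the rounding of $(y_i)_{i\in I_j}$ is a constant vector $\hat y\in\mathcal Y_j$. The projection of the loop to $G_j$ therefore stays in the set where $\langle\pi_j(\cdot),\hat y\rangle>\beta b_j$. Any edge with an endpoint outside $B_{\hat y}\times[n]$ has an interior point outside this set. Remove one such point from each such edge. What remains of $G_j$ contains the projected loop. It deformation retracts onto the subgraph induced on $B_{\hat y}\times[n]$ together with some isolated vertices, and this is a forest. So the projected loop is null-homotopic.

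\medskip\noindent\textbf{Step 5: Counting.} By Steps 3 and 4, Lemma~\ref{lem:cup} gives $H_{|J|}(X_{J,v})=0$ whenever $K-|J|\le\gamma K/8$. For any other $J$ there are $\prod_{j\notin J}\nu_j$ sections, and the top homology of each has dimension at most $\prod_{j\in J}m_j$. Lemma~\ref{lem:count} now gives, for every outcome of the random graphs,
\[
\frac{f_K(X)}{\prod_jm_j}\le\sum_{i>\gamma K/8}\binom Ki(4\lambda)^i\le5^K\lambda^{\gamma K/8}.
\]
Combining this with \eqref{eq:lower} and letting $n\to\infty$ proves \eqref{eq:goal}.
\end{proof}

\subsection{From Faces to Small Perturbations}\label{sec:dist}

Moving within a face changes a few labels by a large amount. The next lemma exchanges this for a small change in all labels. For $x\in Q$ and $S\subset[N]$, define the slice
\[
Q(x,S)=\{x'\in Q:x'_i=x_i\text{ for all }i\notin S\}.
\]

\begin{lemma}\label{lem:slices}
Let $\Sigma\subset Q$ be compact and $\delta\in(0,1]$. Let $x\sim\mu$, and let $S$ contain each coordinate independently with probability $\rho=\delta/2$, independently of $x$. Then
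\[
\Pr(\dist(x,\Sigma)\le\delta)\ge\Pr(Q(x,S)\cap\Sigma\ne\emptyset).
\]
\end{lemma}

\begin{proof}
Let $B\subset[-1,1]$ be compact and nonempty, with normalized measure $p$. If its closed $\delta$-neighborhood omits a point of $[-1,1]$, then that neighborhood contains an open subinterval of $[-1,1]$ of length $\delta$ disjoint from $B$. So its normalized measure in $[-1,1]$ is at least $\min(1,p+\rho)\ge(1-\rho)p+\rho$.

For compact $A\subset Q$, let $\mathsf T_iA$ be the set of points of $Q$ obtained from $A$ by changing coordinate $i$ by at most $\delta$. Let $\mathsf C_iA$ be the set obtained by changing it arbitrarily. Both are compact. Applying the previous paragraph on each line in direction $i$ that meets $A$ gives
\[
\mu(\mathsf T_iA)\ge(1-\rho)\mu(A)+\rho\,\mu(\mathsf C_iA).
\]
Operations with different indices commute. Using this inequality once for each $i$, we get
\[
\mu(\mathsf T_1\cdots\mathsf T_N\Sigma)\ge\sum_{S\subset[N]}\rho^{|S|}(1-\rho)^{N-|S|}\,\mu\Big(\Big(\prod_{i\in S}\mathsf C_i\Big)\Sigma\Big),
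\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
Replacing $\Sigma$ by its closure preserves both the hypothesis and the distance function, so assume $\Sigma$ is compact. Write $\odot$ for the coordinatewise product. For $t\in(0,1]^N$, let $Y_t$ be the union of the faces $F$ of $Q$ for which $t\odot F$ misses $\Sigma$. The compact set $t\odot Y_t$ misses $\Sigma$, so it is compressible, say by $g$. Then $Y_t$ is $(W,\gamma)$-compressible by $z\mapsto t\odot g(t\odot z)$.

Let $x$ and $S$ be as in Lemma~\ref{lem:slices}. Write $x=t\odot\xi$ with $t_i=|x_i|$, so that $\xi$ is a uniform sign vector independent of $t$. If $Q(x,S)$ misses $\Sigma$, then the face $Q(\xi,S)$ lies in $Y_t$. Given $t$, this is a $(\delta/2)$-random face. Theorem~\ref{thm:faces} and Lemma~\ref{lem:slices} complete the proof.
\end{proof}

\subsection{Fundamental Corollaries}

\begin{corollary}[Gaussian Labels]
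Let the training rule be defined on $\R^N$, and let $x$ be standard Gaussian. There are $C,c>0$, depending only on $\gamma$, such that $\Pr(r(x)>\delta)\le\exp(C(W+1)-c\delta N)$ for all $\delta\in(0,1]$.
\end{corollary}

\begin{proof}
Write $x_i=s_iu_i$, where $s_i$ is the length of a standard Gaussian vector in $\R^3$, $u_i$ is uniform on $[-1,1]$, and all these variables are independent. Choose $L\ge2$ with $\mathbb E[s_i^2\mathbf 1_{s_i>L}]\le\gamma/2$, and put $I=\{i:s_i\le L\}$. By the Chernoff bound, $\sum_{i\notin I}s_i^2\le\gamma N$ except with probability $e^{-c'N}$. On this event $|I|\ge3N/4$. Condition on such an $s$ and on $(u_i)_{i\notin I}$.

Suppose a prediction $p$ succeeds on $x$, and put $y_i=\clip(p_i/s_i)$. Then
\[
2\gamma N<\sum_i\big(x_i^2-(x_i-p_i)^2\big)\le\gamma N+2\sum_{i\in I}s_i^2u_iy_i .
\]
So Lemma~\ref{lem:compress} applies on the cube $[-1,1]^I$, with the vector $(s_i^2y_i/L^2)_{i\in I}$ and the margin $\gamma/(2L^2)$. Moving $u_I$ by $\delta/L$ moves $x$ by at most $\delta$. Apply Theorem~\ref{thm:geo} with radius $\delta/L$, and absorb $e^{-c'N}$ into the constants.
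\end{proof}

\begin{corollary}[Sets of Small Urysohn Width]\label{cor:width}
Let $\Sigma\subset Q$. Suppose $Q\setminus\Sigma$ maps continuously to a metric space of covering dimension at most $W$, with each fiber contained in an $\ell_1$-ball of radius $N/20$. Then, with absolute constants $C,c>0$,
\[
\mu\{x:\dist(x,\Sigma)>\delta\}\le\exp(C(W+1)-c\delta N)\qquad(0<\delta\le1).
\]
\end{corollary}

\begin{proof}
By clipping, we may take the centers $y$ of the balls in $Q$. Let $\Sigma'=\Sigma\cup\{x\in Q:|x|^2\le N/5\}$. A point $x\notin\Sigma'$ and the center $y$ of its fiber satisfy $\langle x,y\rangle\ge|x|^2-\|x-y\|_1>N/10$. So Theorem~\ref{thm:geo} applies to $\Sigma'$ with $\gamma=1/10$. If $\dist(x,\Sigma)>\delta$ and $|x|^2>N/4$, then $\dist(x,\Sigma')>\delta/40$. Finally, $\mu\{|x|^2\le N/4\}\le e^{-N/72}$ by Hoeffding's inequality.
\end{proof}

\section{Coverage of Architectures and Training Methods}

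\subsection{Architecture Coverage}\label{sec:arch}

With $\Theta=\R^W$, Theorem~\ref{thm:main} covers every architecture with $W$ real weights. A randomized training rule is covered for each value of its seed.

A jump in the weights could be harmless, as when two neurons are exchanged. For the usual architectures the theorem gives more. Suppose the set $M\subset\R^N$ of possible predictions is a countable union of Lipschitz images of subsets of $\R^W$. Then its Hausdorff dimension, and hence its covering dimension, is at most $W$ \cite[Chapter VII]{hw}. We may take $\Theta=M$, and discontinuity then means a jump in the \emph{predictions themselves}. This applies to feedforward, convolutional, recurrent and attention networks built from locally Lipschitz operations. It also allows threshold units, hard routing and a choice among countably many architectures, since fixing the discrete choices leaves a locally Lipschitz map.

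\subsection{Gradient Training}

A fixed number of gradient steps on a $C^1$ model is a continuous training rule, so all its catastrophes are failures. Unlimited training time does not remove them.

\begin{theorem}[Failure of Gradient Flow]\label{thm:gf}
Let $\Phi:\R^W\to\R^N$ have a locally Lipschitz derivative. Let $\theta_t(x)$ be the gradient flow of $|x-\Phi(\vartheta)|^2$ from a fixed initial point, and let
\[
\Sigma=\{x\in Q:\ |x-\Phi(\theta_t(x))|^2\ge|x|^2-2\gamma N\ \text{ for all }t\ge0\}.
\]
Then $\Sigma$ satisfies the bound of Theorem~\ref{thm:geo}.
\end{theorem}

\begin{proof}
By the energy identity and Cauchy--Schwarz, $|\theta_t-\theta_0|^2$ is at most $t$ times the initial loss. So the flow exists for all time, and it is continuous in $x$. As in \cite{yar24}, compactness reduces the problem to a finite time. The sets $\{x:\theta_t(x)\text{ succeeds on }x\}$ are open, increase with $t$, and cover $Q\setminus\Sigma$. Any compact subset of $Q\setminus\Sigma$ lies in one of them, and is compressible by Lemma~\ref{lem:compress}.
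\end{proof}

\begin{example}[Two-Parameter Learning]
Yarotsky \cite{yar24} constructs a smooth model with $W=2$ on which gradient flow converges to zero loss for $99\%$ of the targets in $Q$. Take $\gamma=0.001$ and $N$ large. By Theorem~\ref{thm:gf}, $99\%$ of the targets can also be changed by $O(1/N)$ per label so that the mean squared error never improves on that of the zero predictor by more than $0.002$.
\end{example}

\subsection{Large Jumps and Sharp Minima}

A discontinuity may be very small. The next result shows that a learner cannot exploit this unless its solutions are correspondingly sharp.

\begin{theorem}[Jumps at Any Prescribed Scale]\label{thm:flat}
Let $\Theta=\R^W$ with any norm, and let $\eta>0$. Let $\Sigma$ be the set of $x$ such that either $\limsup_{x'\to x}\|\theta(x')-\theta(x)\|\ge\eta$, or some parameter within distance $\eta$ of $\theta(x)$ fails on $x$. Then $\Sigma$ satisfies the bound of Theorem~\ref{thm:geo}.
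\end{theorem}

\begin{proof}
Cover a compact $Y\subset Q\setminus\Sigma$ by finitely many open sets $U_a\ni x_a$ on which $\|\theta-\theta(x_a)\|<\eta$. With a subordinate partition of unity, put $\tilde\theta=\sum_a\phi_a\,\theta(x_a)$. This map is continuous and within $\eta$ of $\theta$, so it succeeds throughout $Y$. Lemma~\ref{lem:compress} applies.
\end{proof}

\section{Quantitative Analysis: Matching Bounds}

\subsection{Rounding with Few Continuous Parameters}

Our constructions round most coordinates and interpolate the few that are nearest to a rounding threshold.

\begin{lemma}\label{lem:round}
Let $0\le k<n$. For $u\in\R^n$, let $\tau(u)$ be the $(k+1)$-st smallest of the distances from $u_i$ to $\Z+\frac12$. There is a map $R:\R^n\to\R^n$, continuous wherever $\tau>0$, such that $\|R(u)-u\|_\infty\le\frac12$ and $R(u)$ has at most $k$ non-integer coordinates. It preserves $[-q,q]^n$ for every positive integer $q$.
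\end{lemma}

\begin{proof}
If $\tau(u)=0$, round to a nearest integer point. Otherwise let $w_i$ be a point of $\Z+\frac12$ nearest to $u_i$, and put
\[
R(u)_i=w_i+\tfrac12\clip\big((u_i-w_i)/\tau(u)\big).
\]
This is an integer unless $|u_i-w_i|<\tau(u)$, which happens for at most $k$ indices. Both $u_i$ and $R(u)_i$ lie between $w_i$ and an integer nearest to $u_i$. The choice of $w_i$ is ambiguous only when $u_i\in\Z$. Both choices then give $R(u)_i=u_i$, because $\tau\le\frac12$. The claims follow.
\end{proof}

\subsection{Optimality and ReLU Networks}

\begin{theorem}[The Radius $W/N$ Is Attained]\label{thm:sharp}
Fix $\gamma<1/6$. There are $C,c>0$ such that, for all $1\le W\le N$, some learner with $W$ parameters has continuous predictions and satisfies
\[
\mu\{x:r(x)\ge cW/N\}\ge1-2^{-W}-e^{-cN}.
\]
If $W\ge\sqrt N$, all its predictions are realized at the inputs $1/N,2/N,\dots,1$ by one ReLU architecture with at most $CW$ weights.
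\end{theorem}

The restriction on $\gamma$ is natural, since $|x|^2\approx N/3$ for typical $x$. In the ReLU statement, continuity refers to the predictions, as in Section~\ref{sec:arch}.

\begin{proof}
Choose an integer $q$ with $2\gamma+1/q<1/3$, and let $a=W/(12N)$. Apply Lemma~\ref{lem:round} with $n=N$ and $k=W-1$, and predict
\[
g(x)=\min\{1,\,2\tau(qx)/a\}\cdot R(qx)/q .
\]
This map is continuous on $Q$. Its values lie in a finite union of polytopes of dimension at most $W$, which we take as $\Theta$. Each $qx_i$ is within $a$ of $\Z+\frac12$ with probability $2a$, so
\[
\Pr(\tau(qx)\le a)\le\binom NW(2a)^W\le(e/6)^W\le2^{-W}.
\]
By Hoeffding's inequality, $|x|^2>(2\gamma+1/q)N$ except with probability $e^{-cN}$. Suppose this inequality holds and $\tau(qx)>a$. If $\|x'-x\|_\infty\le a/(2q)$, then $\tau(qx')>a/2$. Hence $|x'-g(x')|^2\le N/(4q^2)$, while $|x'|^2\ge|x|^2-N/(12q)$. So the learner succeeds on $x'$, and $r(x)\ge a/(2q)$.

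For the ReLU statement we use \cite[Theorem 2]{yar18} in dimension one. It gives architectures with $m$ weights that approximate every $L$-Lipschitz function on $[0,1]$ uniformly within $O(L/m^2)$. Any $z\in Q\cap(\Z/q)^N$ has a $2N$-Lipschitz interpolant. Thus $O(\sqrt{qN})$ weights reproduce every such $z$ within $1/(4q)$. A continuous staircase with $O(q)$ further units makes the values exact. Adding $W-1$ hat functions with adjustable centers and heights changes any $W-1$ coordinates at will. Scaling the output then realizes every value of $g$.
\end{proof}

\subsection{The Sandwich: Sharp Bounds for Smoothness Classes}

Fix $d\ge1$ and $s>0$. On the $d$-torus take periodized, compactly supported, orthonormal wavelets of regularity greater than $s$ \cite{meyer}. Level $j\ge0$ has an index set $\Lambda_j$ of size $N_j\asymp2^{jd}$. For $\alpha\in\Lambda_j$, let $\psi_\alpha$ be the wavelet multiplied by $2^{-jd/2}$, and let $c_\alpha(h)=2^{jd}\langle h,\psi_\alpha\rangle$ be the corresponding coefficient. Compact support gives a constant $A$ such that, at every level,
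\[
\Big\|\sum_{\alpha\in\Lambda_j}|\psi_\alpha|\Big\|_\infty\le A,\qquad
|c_\alpha(h)|\le A\|h\|_\infty,\qquad
\sum_{\alpha\in\Lambda_j}|c_\alpha(h)|\le AN_j\|h\|_1 .
\]
The class
\[
\mathcal F=\Big\{\sum_{j\ge0}2^{-js}\sum_{\alpha\in\Lambda_j}x_\alpha\psi_\alpha:\ |x_\alpha|\le1\Big\}
\]
is the unit ball of the mean-zero H\"older--Zygmund space of order $s$, in an equivalent norm. We draw $f\in\mathcal F$ by taking the $x_\alpha$ independent and uniform.

A \emph{scheme with $W$ parameters} is a pair of maps $\theta:\mathcal F\to\Theta$ and $\Phi:\Theta\to L^1$, with $\Theta$ as before. Call $f$ an \emph{$\eps$-catastrophe} if $\theta$ is discontinuous at $f$ in the uniform topology, or if $\|f-\Phi(\theta(f))\|_1>\eps$. Let $r_\eps(f)$ be the uniform distance from $f$ to the set of $\eps$-catastrophes.

\begin{theorem}[Safety Radius of Universal Approximation]\label{thm:holder}
There are $C,c>0$, depending only on $d$, $s$ and the wavelets, such that the following hold for $0<\eps\le c$ and $1\le W\le c\,\eps^{-d/s}$.
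\begin{enumerate}
\item Every scheme with $W$ parameters has $r_\eps(f)\le CW\eps^{1+d/s}$ with probability at least $1-2^{-W}$.
\item Some scheme with $W$ parameters has uniform error at most $\eps$ on all of $\mathcal F$, and has $r_\eps(f)\ge cW\eps^{1+d/s}$ with probability at least $1-2^{-W}$.
\end{enumerate}
\end{theorem}

Since the first part concerns $L^1$ error and the second gives uniform error, the same order holds for error in any $L^p$, $1\le p\le\infty$.

\begin{proof}
(1) Let $j$ be the largest level with $A2^{js}\eps\le1/20$, and put $N=N_j$. Then $2^{-js}\asymp\eps$ and $N\asymp\eps^{-d/s}$. Condition on all other levels, and write $f_x$ for the target whose level-$j$ variables are $x\in Q$. Let $\Sigma$ be the set of $x$ for which $f_x$ is an $\eps$-catastrophe. Off $\Sigma$, the map $x\mapsto\theta(f_x)$ is continuous, and
\[
\sum_{\alpha\in\Lambda_j}\big|x_\alpha-2^{js}c_\alpha\big(\Phi(\theta(f_x))\big)\big|\le2^{js}AN\eps\le N/20 .
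\]
So Corollary~\ref{cor:width} applies. Take $\delta=C_1W/N$, with $C_1$ large enough to make its bound at most $2^{-W}$. We have $\delta\le1$ if $c$ is small. Whenever $\dist(x,\Sigma)\le\delta$, we get $r_\eps(f_x)\le A2^{-js}\delta\le CW\eps^{1+d/s}$.

(2) Let $J$ be least with $A\sum_{j>J}2^{-js}\le\eps/2$, so that $2^{-Js}\asymp\eps$. For $j\le J$ put
\[
q_j=\big\lceil C_2\,2^{(J-j)(s+d/2)}\big\rceil,\qquad h_j=2^{-js}/q_j\asymp\eps\,2^{-(J-j)d/2},
\]
where the constant $C_2\ge1$ is large enough that $A\sum_{j\le J}h_j\le\eps$. Let $u$ be the vector with entries $u_\alpha=c_\alpha(f)/h_j=q_jx_\alpha$, for $\alpha\in\Lambda_j$ and $j\le J$. For small $c$ it has more than $W$ entries. Apply Lemma~\ref{lem:round} with $k=W$, and output
\[
\sum_{j\le J}h_j\sum_{\alpha\in\Lambda_j}R(u)_\alpha\psi_\alpha .
\]
The uniform error is at most $\eps$. The outputs lie in a finite union of $W$-dimensional boxes, which we take as $\Theta$.

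A perturbation of uniform size $\Delta$ moves $u_\alpha$ by at most $A\Delta/h_j$. It can reach a discontinuity only if $W+1$ entries are within these distances of $\Z+\frac12$. These events are independent, and their probabilities sum to at most
\[
m=\sum_{j\le J}N_j\,\frac{2A\Delta}{h_j}\le C_3\,\Delta\,\eps^{-1-d/s}.
\]
The probability that $W+1$ of them occur is at most $(em/(W+1))^{W+1}$. This is at most $2^{-W}$ for $\Delta=cW\eps^{1+d/s}$ and small $c$.
\end{proof}

\begin{example}[Very Deep ReLU Networks]
For $s<1$, the networks of \cite{yar18} approximate all of $\mathcal F$ with uniform error $\eps\asymp W^{-2s/d}$. Take $\Theta$ to be the set of functions they compute. By Theorem~\ref{thm:holder}, for any method of choosing weights that achieves this accuracy, a typical target is within $O(\eps/W)$ of a target at which the fitted function jumps.
\end{example}

\section{Broader Implications}

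\subsection{The Trilemma}

Suppose a learner should be safe at radius $\delta$ on half of all targets. Theorem~\ref{thm:main} forces $W\ge\gamma^4\delta N/14000-2$. A designer therefore has three options.
\begin{enumerate}
\item \textbf{Add Parameters.} A number of order $\delta N$ is necessary, and by Theorem~\ref{thm:sharp} it is sufficient for small $\delta$ and large $N$.
\item \textbf{Fit Less.} Give up fitting below the noise level.
\item \textbf{Accept Nearby Catastrophes.} By Theorem~\ref{thm:flat}, at any chosen scale these appear as failures, sharp minima or jumps in the weights.
\end{enumerate}
The dependence on model size is opposite to the one proposed in \cite{yao}. The catastrophes studied here come from fitting many labels with few parameters, and additional parameters can move them further away.

\subsection{Scope and Future Directions}

Our results concern the dependence of a trained model on its target. They do not constrain models with $W\ge N$, and they imply nothing about the impossibility of alignment. The numerical constants are large, and we do not claim that the powers of $\gamma$ are optimal. We also do not know whether the bound of Theorem~\ref{thm:holder} is attained by a ReLU architecture.

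\section{Conclusion: A Sharp Limit on Stable Approximation}

When a model fits far more labels than it has parameters, catastrophes lie near almost every target, whatever the architecture and the training rule. The best possible typical distance to one is of order $W/N$ for $N$ labels, and of order $W\eps^{1+d/s}$ for $s$-smooth functions of $d$ variables. For $N$ labels, the measure of the safe set decays exponentially beyond that distance.

\end{document}
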